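# Relative-Error Spectral Clustering via Column Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a few columns of an affinity matrix can approximate its graph Laplacian as tightly as a spectral sparsifier does, and show that they can. Suppose that all but $m$ of the $n$ data points have degree at least $n/m$. Then $O(m\epsilon^{-2}\log n)$ weighted columns give the whole Laplacian to within a factor $1\pm\epsilon$, however weakly the clusters are connected. The usual Nyström formula can require $n/4$ columns for this, even when $m=4$ and the columns are chosen optimally. For exponential and Laplace kernels, uniform sampling finds the columns if all degrees are at least $n/m$. For the Gaussian kernel uniform sampling fails, and we give an algorithm that finds them with $\tilde O(nmd/\epsilon^2)$ operations in any dimension $d$. The algorithm also sparsifies the Gaussian graph, a task for which the factor $nm$ is essentially optimal under the Strong Exponential Time Hypothesis.

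**Keywords:** spectral clustering, Nyström method, column sampling, spectral sparsification, relative error, Gaussian kernel

## 1 Introduction

Spectral clustering (Ng et al., 2001) finds groups in data from the smallest eigenvalues of a graph Laplacian and their eigenvectors. On large datasets the affinity matrix is too expensive to form, and it is common to evaluate only a few of its columns. This creates a difficulty of scale. The better separated the groups are, the smaller are the eigenvalues that describe them, and an additive error soon exceeds all of these eigenvalues.

Fowlkes et al. (2004) applied the Nyström method to the affinity matrix. Our starting point is the work of Choromanska et al. (2013), who applied it to the Laplacian and normalized the sampled columns by their own row and column sums. They contrast two approaches. Spectral sparsifiers (Spielman and Teng, 2011) are tighter, whereas column sampling has a cost that does not depend on the number of edges. We ask whether one method can have both properties. Later guarantees for column sampling control an additive error or a low-rank residual (Gittens and Mahoney, 2016; Musco and Musco, 2017; Bhattacharjee et al., 2026), or assume a manifold model (Shen and Wu, 2020). We know of none that preserves arbitrarily small Laplacian eigenvalues multiplicatively.

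Another line of work sparsifies kernel graphs without forming them. Almost linear time is possible for slowly decaying kernels (Alman et al., 2020; Quanrud, 2021), but Alman et al. show that the Gaussian kernel is conditionally hard in high dimension. Bakshi et al. (2022) handle it at a cost polynomial in $1/\tau$, where $\tau$ is the smallest affinity, so their bound grows exponentially with the squared distance between clusters. Macgregor and Sun (2023) preserve cluster structure, which is a weaker requirement than spectral approximation.

This paper shows that the two-sided normalization, combined with suitable weights and a matrix square root, gives a spectral approximation of the Laplacian. The number of columns depends on a density parameter $m\le\lceil1/\tau\rceil$ and on no eigenvalue gap. For $k$ equally large Gaussian clusters with diameters of the order of the bandwidth, $m=O(k)$ wherever the clusters lie.

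The analysis uses several known ideas. The decomposition of the two-step random walk into one clique per vertex is used by Peng and Spielman (2014). Sums of positive semidefinite matrices can always be reduced to $O(n/\epsilon^2)$ terms (de Carli Silva et al., 2016), and Basu et al. (2025) give instance-specific bounds. We show that this particular sum needs only $O(m\epsilon^{-2}\log n)$ terms. Vertex sampling in dense expanders was studied by Chen et al. (2022). Our Gaussian algorithm borrows cells of small resistance diameter from Alman et al. (2020), the add-one-sample argument from Cohen et al. (2015), and geometric weight levels from Charikar et al. (2020). It also uses classical exponential tilting (Siegmund, 1976).

## 2 Approach

### 2.1 Spectral Approximation of the Graph Laplacian

Throughout, $A\in[0,1]^{n\times n}$, $n\ge2$, is a symmetric positive semidefinite (SPSD) affinity matrix with unit diagonal. For the Gaussian kernel we rescale the data $x_1,\dots,x_n\in\mathbb R^d$ so that $A_{ij}=\exp(-\|x_i-x_j\|^2/2)$. Let
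$$d_i=\sum_jA_{ij},\qquad D=\mathrm{diag}(d_i),\qquad L=D-A.$$
Deleting the diagonal of $A$, as is sometimes done, leaves $L$ unchanged. Spectral clustering uses the solutions of $L\phi=\lambda D\phi$. Their eigenvalues $\lambda_1\le\dots\le\lambda_n$ are those of the normalized Laplacian.

We fix an integer $1\le m\le n$ with the following property.

- **Density condition:** at most $m$ points have degree smaller than $\delta:=n/m$.

Every dataset satisfies this condition for some $m$. It places no lower bound on the weight of any cut.

We write $P\approx_\epsilon Q$ if $(1-\epsilon)Q\preceq P\preceq(1+\epsilon)Q$. An *$\epsilon$-sparsifier* is a reweighted subgraph whose Laplacian $Z$ satisfies $Z\approx_\epsilon L$. For a pair $e=\{i,j\}$ put $b_e=e_i-e_j$. Its effective resistance is
$$R_e=\sup\{(f_i-f_j)^2: f^\top Lf\le1\},$$
which equals $b_e^\top L^+b_e$ when $i$ and $j$ are connected.

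The notation $\tilde O$ hides powers of $\log n$. Operations on real numbers, including exponentials, have unit cost. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$, and $c$ always denotes a sufficiently large constant.

### 2.2 Sampling Methods for Matrix Approximation

Given positive *scores* $\pi_j$ and a *rate* $T$, sampling means drawing independent counts $N_j\sim\mathrm{Poisson}(T\pi_j)$ and setting $w_j=N_j/(T\pi_j)$. We need two known results. The first is the matrix Bernstein inequality, with each Poisson count taken as a limit of sums of Bernoulli variables.

**Theorem 1 (Tropp (2012)).** *Let $Q_j$ be SPSD matrices of order at most $n$ with $\sum_jQ_j\preceq I$ and $\|Q_j\|\le\pi_j$. For $0<\eta\le1$,*
$$\Pr\Big[\Big\|\sum_j(w_j-1)Q_j\Big\|>\eta\Big]\le2n\,e^{-3T\eta^2/8}.$$

The second is obtained by composing an approximate Cholesky factorization with a Johnson–Lindenstrauss projection.

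**Theorem 2 (Kyng and Sachdeva (2016); Spielman and Srivastava (2011)).** *Given a Laplacian $Z$ with $s$ edges, $\tilde O(n+s)$ operations produce a random matrix $\Pi$ with $O(\log n)$ rows and the following property. For any $n^2$ vectors $y\perp\ker Z$ fixed in advance, with high probability all of them satisfy*
$$y^\top Z^+y\le\|\Pi y\|^2\le4\,y^\top Z^+y.$$

## 3 Relative-Error Spectral Clustering Algorithm

**Algorithm 1** Spectral clustering from weighted columns

Input: weights $w\ge0$ supported on a set $S$ of $l$ columns, number of clusters $k\le l$
Output: $\hat L$ in factored form, and a $k$-clustering

1. $C\leftarrow A(:,S)$. Its column sums are the degrees $d_j$, $j\in S$.
2. $\hat D\leftarrow\mathrm{diag}(Cw_S)$.
3. $B\leftarrow\hat D^{-1/2}\,C\,\mathrm{diag}(w_j/d_j)_{j\in S}^{1/2}$.
4. Compute the thin singular value decomposition $B=U\Sigma V^\top$.
5. $\hat A\leftarrow\hat D^{1/2}U\Sigma U^\top\hat D^{1/2}$ and $\hat L\leftarrow\hat D-\hat A$.
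6. Normalize and cluster the rows of the first $k$ columns of $U$.

With equal weights, $B$ is the doubly normalized matrix formed in Algorithm 3 of Choromanska et al. (2013). It is also the matrix used in bipartite co-clustering (Dhillon, 2001). Steps 1–5 take $nl$ kernel evaluations and $O(nl^2)$ operations.

Like a Nyström approximation, $\hat A$ has the form $C\Gamma C^\top$ for an $l\times l$ matrix $\Gamma$, and it may have negative entries. The eigenvalues $\hat\lambda_t$ of $\hat Lf=\hat\lambda\hat Df$ are the numbers $1-\Sigma_{tt}$, followed by ones. We call the weights **$\epsilon$-accurate** if
$$\hat L\approx_\epsilon L\qquad\text{and}\qquad\hat D\approx_\epsilon D.$$

For the Gaussian kernel the weights are chosen by Algorithm 2, whose steps are specified in Section 4.2.

**Algorithm 2** Column selection for the Gaussian kernel

Input: $x_1,\dots,x_n$, density parameter $m$, accuracy $\epsilon$
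Output: weights $w$

1. From uniformly sampled entries, build a test for small effective resistance (Lemma 5).
2. Partition the data into cells of small Euclidean radius and small resistance diameter (Lemma 6).
3. Bound the affinities between each pair of cells by a rank-one matrix (Lemma 7).
4. Sample pairs from these bounds to obtain a sparsifier $Z$.
5. Sample columns with the scores that $Z$ defines (Lemma 4), using rejection sampling.

## 4 Performance Guarantees

We first state the main result and its consequence for clustering. The lemmas and proofs follow.

### 4.1 Main Result

**Theorem 3.** *Let $0<\epsilon\le1/3$.*

*(a) Every affinity matrix satisfying the density condition has $\epsilon$-accurate weights supported on $O(m\epsilon^{-2}\log n)$ columns.*

*(b) Suppose that all degrees are at least $n/m$ and that $A_{it}\ge A_{ij}A_{jt}$ for all $i,j,t$. Then sampling with the uniform scores $\pi_j=m/n$ at rate $c\epsilon^{-2}\ln n$ gives such weights with high probability.*

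*(c) For the Gaussian kernel, with probability at least $9/10$, Algorithm 2 finds such weights in $\tilde O(nmd/\epsilon^2)$ operations. Within the same bound one obtains an $\epsilon$-sparsifier with $O(n\epsilon^{-2}\log n)$ edges.*

The inequality in (b) is the triangle inequality for $-\ln A_{ij}$. It holds for the kernels $\exp(-\|x-y\|_2)$ and $\exp(-\|x-y\|_1)$.

**Corollary 1.** *For $\epsilon$-accurate weights with $\epsilon\le1/3$, and every $t$,*
$$\frac{1-\epsilon}{1+\epsilon}\,\lambda_t\le\hat\lambda_t\le\frac{1+\epsilon}{1-\epsilon}\,\lambda_t.$$
*Suppose also that $4\lambda_k<\lambda_{k+1}$. Let $f$ be one of the first $k$ approximate eigenvectors, scaled so that $\|f\|_D^2:=f^\top Df=1$. Then the $D$-distance from $f$ to the span of the first $k$ exact eigenvectors is at most $6\epsilon\sqrt{\lambda_k/\lambda_{k+1}}$.*

An additive error $\epsilon$ would give a distance bound of order $\epsilon/(\lambda_{k+1}-\lambda_k)$. That bound is vacuous when $\lambda_{k+1}$ is small, for instance when clusters contain well-separated subclusters. Corollary 1 depends only on the ratio of the two eigenvalues.

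### 4.2 Theoretical Analysis

Let $M=D^{-1/2}AD^{-1/2}$, so that $0\preceq M\preceq I$. To the $j$th column $a_j$ of $A$ we attach the matrix $H_j=\mathrm{diag}(a_j)-a_ja_j^\top/d_j$. Then
$$f^\top H_jf=\min_{z\in\mathbb R}\sum_iA_{ij}(f_i-z)^2,\qquad H:=\sum_jH_j=D^{1/2}(I-M^2)D^{1/2}\succeq L.\tag{1}$$
We call scores $\pi$ *admissible* if, for every $j$,
$$\pi_j\ge\max_iA_{ij}/d_i\qquad\text{and}\qquad H_j\preceq\pi_jH.$$

**Lemma 1.** *Sampling with admissible scores at rate $c\epsilon^{-2}\ln n$ gives $\epsilon$-accurate weights with high probability.*

*Proof.* Put $\eta=\epsilon/48$, $\Theta=D^{-1}\hat D$ and $G=M\,\mathrm{diag}(w)M$. Apply Theorem 1 to the three families
$$D^{-1}\mathrm{diag}(a_j),\qquad M^{1/2}e_je_j^\top M^{1/2},\qquad H^{+/2}H_jH^{+/2}.$$
Each family sums to at most $I$, and its $j$th member has norm at most $\pi_j$. For the second family this norm is $A_{jj}/d_j$. Since $\sum_jw_jH_j=D^{1/2}(\Theta-G)D^{1/2}$, with high probability
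$$\|\Theta-I\|\le\eta,\qquad M^2-\eta M\preceq G\preceq M^2+\eta M,\qquad\Theta-G\approx_\eta I-M^2.\tag{2}$$
In particular $\hat D\approx_\eta D$.

We first prove an additive estimate. By (2),
$$G\preceq(M+\tfrac\eta2I)^2,\qquad(M-\tfrac\eta2I)^2\preceq G+\tfrac{\eta^2}4I\preceq(G^{1/2}+\tfrac\eta2I)^2.$$
The square root is operator monotone, so $\|G^{1/2}-M\|\le\eta$.

Let $F=(BB^\top)^{1/2}$ and $\hat M=D^{-1/2}\hat AD^{-1/2}=\Theta^{1/2}F\Theta^{1/2}$. We have $F^2=\Theta^{-1/2}G\Theta^{-1/2}\preceq I$ and $\hat M\Theta^{-1}\hat M=G$. Hence $\hat M^2\approx_\eta G$, and taking square roots gives $\|\hat M-G^{1/2}\|\le2\eta$. Thus $\|\hat M-M\|\le3\eta$.

We now turn this into a relative estimate. For $1<t\le2$ define the positive definite matrices $P_\pm=tI\pm M$ and $\hat P_\pm=t\Theta\pm\hat M$. Partial fractions in $M$ and in $F$ give
$$P_-^{-1}+P_+^{-1}=2t(t^2I-M^2)^{-1},\qquad\hat P_-^{-1}+\hat P_+^{-1}=2t(t^2\Theta-G)^{-1}.\tag{3}$$
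By (2),
$$t^2\Theta-G=(t^2-1)\Theta+(\Theta-G)\approx_\eta t^2I-M^2.$$
Since $P_+^{-1}\preceq P_-^{-1}$, the difference of the two sums in (3) lies between $-4\eta P_-^{-1}$ and $4\eta P_-^{-1}$. Moreover,
$$\|\hat P_+^{-1}-P_+^{-1}\|\le\|\hat P_+^{-1}\|\,\|\hat P_+-P_+\|\,\|P_+^{-1}\|\le10\eta,$$
and $I\preceq2P_-^{-1}$. Therefore $\hat P_-^{-1}\approx_{24\eta}P_-^{-1}$, which implies $\hat P_-\approx_{48\eta}P_-$. Letting $t\downarrow1$ and multiplying by $D^{1/2}$ on both sides gives $\hat L\approx_\epsilon L$. ∎

It remains to find admissible scores with sum $O(m)$. When the triangle inequality holds, they are explicit.

**Lemma 2.** *If $A_{it}\ge A_{ij}A_{jt}$ for all $i,j,t$, then any scores $\pi_j\ge1/d_j$ are admissible.*

*Proof.* Summing the hypothesis over $t$ gives $d_i\ge A_{ij}d_j$. By (1) the hypothesis also gives $H_t\succeq A_{jt}H_j$, and summing over $t$ gives $H\succeq d_jH_j$. ∎

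For general kernels we use the fact that $L$ has few small eigenvalues.

**Lemma 3.** *There is a subspace $\mathcal V$ of codimension at most $3m$ on which $f^\top Lf\ge\frac12f^\top Df\ge\frac\delta2\|f\|^2$.*

*Proof.* The SPSD matrix $A$ has trace $n$, so at most $2m$ of its eigenvalues exceed $\delta/2$. Let $\mathcal V$ consist of the vectors that are orthogonal to the corresponding eigenvectors and vanish wherever $d_i<\delta$. On $\mathcal V$ we have $f^\top Af\le\frac\delta2\|f\|^2\le\frac12f^\top Df$. ∎

Let $Z\approx_{1/2}L$ be any graph Laplacian, for example $L$ itself. Put $E=2\,\mathrm{diag}(Z_{ii})+\delta I$, so that $Z\preceq E$. Choose an $E$-orthonormal basis with $Z\phi_t=\nu_tE\phi_t$, where $\nu_t\in[0,1]$.

For $s=\lceil512\ln n\rceil$ define the polynomial $g(x)=\Pr[\mathrm{Binomial}(s,x)\le s/32]$. Markov's and Hoeffding's inequalities give
$$0\le1-g(x)\le\min(1,32x)\ \text{ on }[0,1],\qquad g(x)\le1/n\ \text{ on }[1/16,1].\tag{4}$$
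For pairs with $A_{ij}>0$ let
$$\rho_{ij}=\sum_{t:\,\nu_t>0}\frac{g(\nu_t)^2}{\nu_t}\big(\phi_t(i)-\phi_t(j)\big)^2.$$
Without the factors $g(\nu_t)^2$ this is the effective resistance in $Z$, so $\rho_{ij}\le2R_{ij}$. Finally, let $\mathcal O=\{i:Z_{ii}+1<\delta/2\}$.

**Lemma 4.** *If $\rho_{ij}\le\tilde\rho_{ij}\le4\rho_{ij}$, then the scores*
$$\pi_j=\frac{96}\delta+\sum_{i\in\mathcal O}\frac{A_{ij}}{d_i}+3\sum_iA_{ij}\tilde\rho_{ij}\tag{5}$$
*are admissible and sum to at most $289m$.*

*Proof.* We have $d_i/2\le Z_{ii}+1\le3d_i/2$. Points in $\mathcal O$ therefore have $d_i<\delta$, so $|\mathcal O|\le m$. All other points have $d_i\ge\delta/3$. This proves $\pi_j\ge\max_iA_{ij}/d_i$.

Write $f=\sum_ty_t\phi_t$ as $u+v$, where $u=\sum_tg(\nu_t)y_t\phi_t$. By (4),
$$\delta\|v\|^2\le v^\top Ev=\sum_t(1-g(\nu_t))^2y_t^2\le32f^\top Zf.$$
If $A_{ij}>0$, vectors in $\ker Z$ agree at $i$ and $j$, so Cauchy–Schwarz gives $(u_i-u_j)^2\le\rho_{ij}f^\top Zf$. Taking $z=u_j$ in (1),
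$$f^\top H_jf\le2\|v\|^2+2\sum_iA_{ij}(u_i-u_j)^2\le\Big(\frac{64}\delta+2\sum_iA_{ij}\rho_{ij}\Big)f^\top Zf.$$
Since $Z\preceq\frac32H$, the scores are admissible.

On $\mathcal V$ we have $f^\top Ef\le4f^\top Df\le16f^\top Zf$. Hence at most $3m$ of the $\nu_t$ are below $1/16$, and
$$\sum_{i,j}A_{ij}\rho_{ij}=2\sum_{\nu_t>0}\frac{g(\nu_t)^2}{\nu_t}\phi_t^\top L\phi_t\le4\sum_tg(\nu_t)^2\le4(3m+1/n)\le16m.$$
The three terms of (5) thus sum over $j$ to at most $96m$, $m$ and $192m$. ∎

The next three lemmas allow us to sample from (5) without forming $A$. The first certifies that certain pairs have small resistance.

**Lemma 5.** *With $\tilde O(nm)$ kernel evaluations and operations one can build a symmetric relation, called being linked, that is testable in $O(\log n)$ operations. With probability at least $0.98$:*

*(i) every linked pair has $R_{ij}\le1024/\delta$;*

*(ii) all but $401m$ points $i$ satisfy $\sum_{j\text{ linked to }i}A_{ij}\ge\delta/2$.*

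*Proof.* Let $p=c\ln n/\delta$. Take $N_e\sim\mathrm{Poisson}(p)$ copies of every pair $e$, each of weight $A_e/p$. With high probability this amounts to $O(nm\log n)$ uniform draws. Let $L'$ and $R'$ denote the Laplacian and the resistances of the resulting graph, and apply Theorem 2 to $L'$.

Link $i$ and $j$ if they lie in the same component and $\|\Pi(e_i-e_j)\|^2\le256/\delta$. With high probability, all pairs with $R'_{ij}\le64/\delta$ are linked, and all linked pairs have $R'_{ij}\le256/\delta$.

If $R_{ij}>1024/\delta$, there is $f\in[0,1]^n$ with $f_i=1$, $f_j=0$ and $f^\top Lf<\delta/1024$. Apply Theorem 1 to the scalars $(1024/\delta)A_e(b_e^\top f)^2$, with scores $1024/\delta$ and $\eta=1$. With high probability $f^\top L'f\le\delta/512$, so $R'_{ij}\ge512/\delta$. A union bound over pairs proves (i).

For (ii), conjugate the matrices $A_eb_eb_e^\top$ by $(L+\frac\delta4I)^{-1/2}$, and apply Theorem 1 with scores $8/\delta$ and $\eta=1/2$. With probability at least $1-n^{-4}$,
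$$L'\succeq\tfrac12L-\tfrac\delta8I.$$
On this event, Lemma 3 shows that $L'$ has at most $3m$ eigenvalues below $\delta/8$. Every sampled edge then has $R'_e\le16/\delta+\psi_e$, where $\psi_e$ is the contribution of the nonzero eigenvalues below $\delta/8$. Each such eigenvalue contributes one to $\sum_e(N_eA_e/p)\psi_e$, so this sum is at most $3m$. Sampled edges with $R'_e>32/\delta$ therefore have total weight at most $3m\delta/16=3n/16$.

The total sampled weight has second moment at most $n^4$. By Cauchy–Schwarz, the complementary event adds at most one in expectation. Hence
$$\mathbb E\sum_e\frac{N_eA_e}p\,\mathbf 1[R'_e>32/\delta]\le n.$$
Now use the Poisson identity $\mathbb E[Nh(N)]=p\,\mathbb E[h(N+1)]$. One more copy of $e$ increases $1/R'_e$ by $A_e/p\le\delta/64$, so a resistance above $64/\delta$ stays above $32/\delta$. It follows that
$$\mathbb E\sum_eA_e\,\mathbf 1[R'_e>64/\delta]\le n.$$
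With probability at least $0.99$ this sum is at most $100n$. In that case at most $200n/(\delta/2)=400m$ points have unlinked affinity above $\delta/2$. At most $m$ further points have degree below $\delta$. ∎

From here on the kernel is Gaussian.

**Lemma 6.** *Suppose that (i) and (ii) hold. With probability at least $0.98$, $\tilde O(nmd)$ operations partition the data into cells with the following properties. Each cell $X$ has a center that is linked to all its points and lies within distance $r_X$ of them. Moreover $r_X^2\le2\ln(8m)$, and the numbers $\omega_X=e^{r_X^2/2}$ satisfy*
$$\sum_X\omega_X=O(m\log^2n).$$

*Proof.* Let $J=\lceil\log_24m\rceil$. For each point $j$ and each level $\theta\in\{2^{-1},\dots,2^{-J}\}$, select $(j,\theta)$ independently with probability $\min(1,c\theta\ln n/\delta)$. Assign each point $i$ to some selected $(j,\theta)$ for which $j$ is linked to $i$ and $A_{ij}\ge\theta$, if there is one. The points assigned to $(j,\theta)$ form a cell with center $x_j$ and $\omega=1/\theta$. Unassigned points form singleton cells with $\omega=1$.

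The expected sum of $1/\theta$ over all selections is at most $cJm\ln n$. With probability at least $0.99$ the sum is at most $100$ times this. The sum also bounds the number of selections, so the assignment takes $\tilde O(nmd)$ operations.

Let $i$ satisfy the inequality in (ii). Entries below $1/(4m)$ contribute at most $\delta/4$ to its row, so the remaining linked entries sum to at least $\delta/4$. Each of these has a level in $[A_{ij}/2,A_{ij}]$. Thus $i$ is unassigned with probability at most $n^{-c/8}$. With high probability, at most $401m$ points are unassigned. ∎

The following lemma holds at any distance between two cells. Its loss is, up to a constant, the product $\omega_X\omega_Y$ that Lemma 6 controls. Write $A(X,Y)=\sum_{i\in X,j\in Y}A_{ij}$.

**Lemma 7.** *For any two cells $X$ and $Y$, $\tilde O((|X|+|Y|)d)$ operations find probability vectors $\alpha$ on $X$ and $\beta$ on $Y$ such that*
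$$\frac{A_{ij}}{A(X,Y)}\le2\,\omega_X\omega_Y\,\alpha_i\beta_j\qquad(i\in X,\ j\in Y).$$

*Proof.* For $t\in\mathbb R^d$ let $\alpha_i\propto e^{\langle t,x_i\rangle}$ and $\beta_j\propto e^{-\langle t,x_j\rangle}$, and put
$$\Phi(t)=\tfrac12\|t\|^2+\ln\sum_{i\in X}e^{\langle t,x_i\rangle}+\ln\sum_{j\in Y}e^{-\langle t,x_j\rangle}.$$
Completing the square gives
$$A_{ij}=e^{\Phi(t)}\alpha_i\beta_j\exp\big(-\tfrac12\|x_i-x_j+t\|^2\big)\le e^{\Phi(t)}\alpha_i\beta_j.\tag{6}$$
We have $\nabla\Phi=t+\mathbb E_\alpha x_i-\mathbb E_\beta x_j$. Any distribution in a ball of radius $r$ has total variance at most $r^2$. Hence, whenever $\|\nabla\Phi(t)\|\le1$,
$$\mathbb E_{\alpha\otimes\beta}\|x_i-x_j+t\|^2\le\Lambda:=1+r_X^2+r_Y^2.$$
Summing the identity in (6) and applying Jensen's inequality gives $A(X,Y)\ge e^{\Phi(t)-\Lambda/2}$. Since $e^{\Lambda/2}\le2\omega_X\omega_Y$, the bound follows for any such $t$.

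To find one, start at the center of $Y$ minus the center of $X$, where $\|\nabla\Phi\|\le r_X+r_Y$. The Hessian $I+\mathrm{Cov}_\alpha+\mathrm{Cov}_\beta$ lies between $I$ and $\Lambda I$. Each gradient step of size $1/\Lambda$ therefore multiplies $\|\nabla\Phi\|$ by at most $1-1/\Lambda$. Since $\Lambda=O(\log n)$, polylogarithmically many steps suffice. ∎

*Proof of Theorem 3.* Part (a) follows from Lemmas 1 and 4 with $Z=L$, since the number of draws is Poisson with mean $O(m\epsilon^{-2}\log n)$. Part (b) follows in the same way from Lemmas 1 and 2.

For (c), build the cells and apply Lemma 7 to every pair of them. There are $\tilde O(m)$ cells, so this takes $\tilde O(nmd)$ operations.

Let $f^\top Lf\le1$. By Lemma 5(i), $f$ varies by at most $64/\sqrt\delta$ within a cell. For distinct cells $X$ and $Y$, some pair in $X\times Y$ has squared difference at most $1/A(X,Y)$. Thus $R_{ij}\le2^{15}/\delta+2/A(X,Y)$ on $X\times Y$, and
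$$A_{ij}R_{ij}\le q_{ij}:=2^{15}/\delta+4\,\omega_X\omega_Y\,\alpha_i\beta_j.\tag{7}$$
Put $q_{ji}=q_{ij}$. Within a cell, (7) holds with the first term alone. Since $m\le n$,
$$\sum_{i\ne j}q_{ij}\le2^{15}nm+4\Big(\sum_X\omega_X\Big)^2=\tilde O(nm).$$
The measure $q$ is a mixture of a uniform measure and known product measures. After tabulating them, we can draw a pair and evaluate $q_{ij}$ in $O(\log n)$ operations.

Apply Theorem 1 with scores $q_e$ to the matrices $A_eL^{+/2}b_eb_e^\top L^{+/2}$, whose norms are $A_eR_e$. This gives an $(\epsilon/3)$-sparsifier $Z$ in $\tilde O(nmd/\epsilon^2)$ operations. Sampling its edges once more, with resistances estimated by Theorem 2, gives an $\epsilon$-sparsifier with $O(n\epsilon^{-2}\log n)$ edges, as in Spielman and Srivastava (2011).

It remains to sample columns with the scores (5). For $y=g(ZE^{-1})(e_i-e_j)$ we have $\phi_t^\top y=g(\nu_t)(\phi_t(i)-\phi_t(j))$. Hence $y\perp\ker Z$ and $\rho_{ij}=y^\top Z^+y$. Apply Theorem 2 to $Z$ and compute $\Pi\,g(ZE^{-1})$ by Horner's rule. The squared distances between its columns are valid values of $\tilde\rho_{ij}$, each available in $O(\log n)$ operations. By (7) and $\rho_{ij}\le2R_{ij}$, they satisfy $A_{ij}\tilde\rho_{ij}\le8q_{ij}$.

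Let $T=c\epsilon^{-2}\ln n$. Generate the counts $N_j$ from three independent Poisson processes.

1. Draw columns uniformly, with intensity $96T/\delta$ per column.
2. Read the at most $m$ columns in $\mathcal O$, and draw column $j$ with intensity $T\sum_{i\in\mathcal O}A_{ij}/d_i$.
3. Draw ordered pairs $(i,j)$ with intensity $24Tq_{ij}$. Keep each with probability $A_{ij}\tilde\rho_{ij}/(8q_{ij})$, and count it toward column $j$.

The resulting counts are independent and exactly $\mathrm{Poisson}(T\pi_j)$. Only for the $O(mT)$ columns with $N_j>0$ do we read the column and evaluate $\pi_j$ and $w_j$. The total cost is $\tilde O(nmd/\epsilon^2)$, and the weights are $\epsilon$-accurate by Lemmas 1 and 4. For large enough constants, the failure probabilities sum to less than $1/10$. ∎

*Proof of Corollary 1.* The eigenvalue bounds follow from the Courant–Fischer theorem. Let $f$ have eigenvalue $\hat\lambda\le2\lambda_k\le\lambda_{k+1}/2$. Let $v$ be its $D$-orthogonal projection onto the span of the exact eigenvectors of index above $k$. Then $\hat\lambda\|v\|_D^2\le\frac12\|v\|_L^2$ and $\|f\|_L^2\le2\hat\lambda$. Using $\hat Lf=\hat\lambda\hat Df$,
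$$\tfrac12\|v\|_L^2\le v^\top(L-\hat\lambda D)f=v^\top(L-\hat L)f+\hat\lambda\,v^\top(\hat D-D)f\le\epsilon\|v\|_L\sqrt{\hat\lambda}\,\Big(\sqrt2+\tfrac1{\sqrt2}\Big).$$
So $\|v\|_L\le6\epsilon\sqrt{\lambda_k}$. The claim follows from $\|v\|_D\le\|v\|_L/\sqrt{\lambda_{k+1}}$. ∎

## 5 Examples

We close with five datasets that mark the limits of Theorem 3. In (b)–(d), $n=2h$ is a multiple of four, and the data form two groups $X$ and $Y$ of $h$ points each.

**Theorem 4.**

*(a) Some Gaussian datasets need at least $m$ columns for $\frac13$-accurate weights.*

*(b) There is a Gaussian dataset with $m=4$ on which, for every set $S$ of fewer than $n/4$ columns, the Nyström approximation $\tilde A=C\,A(S,S)^{-1}C^\top$ has relative error above $1/2$ on the cut $(X,Y)$. In particular, the Laplacian of $\tilde A$ does not approximate $L$ to within $1\pm\frac12$.*

*(c) Consider any method that sees only $l\le n/10$ uniformly random columns. On some Gaussian dataset in the plane with $m=4$, it misses $\lambda_2$ by more than a factor of two with probability at least $2/5$.*

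*(d) For general affinity matrices with $m=4$, estimating $\lambda_2$ within any finite factor with probability $2/3$ requires reading $\Omega(n^2)$ entries.*

*(e) Fix $0<a\le1$ and $\gamma>0$, and assume the Strong Exponential Time Hypothesis for randomized algorithms. Then no word-RAM algorithm finds $\frac12$-sparsifiers in time $O((nm)^{1-\gamma})$ for all Gaussian datasets with $m=\Theta(n^a)$ and $d=O(\log n)$.*

*Proof.* (a) Take $m$ groups of $n/m$ coincident points, far apart from each other. Then $\lambda_m$ is arbitrarily small, whereas $\hat\lambda_m=1$ if $l<m$.

(b) Let $X$ consist of the points $(\sqrt{\ln2}\,e_i,\,0,\,\xi_i)$ and $Y$ of the points $(0,\,\sqrt{\ln2}\,e_i,\,z-\xi_i)$, for $i\le h$. Here $\xi_1=z^{-1/2}$ and all other $\xi_i$ are zero.

As $z\to\infty$, both diagonal blocks of $A$ tend to $(I+\mathbf 1\mathbf 1^\top)/2$, so all degrees eventually exceed $n/4$. The off-diagonal block is $\eta(e_1e_1^\top+o(1))$, where $\eta\to0$ is its largest entry. Thus $A(X,Y)=\eta+o(\eta)$.

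Let $u$ be the vector supported on $X$ that equals one on $X\setminus S$ and satisfies $(Au)_j=0$ for $j\in S\cap X$. Its entries on $S\cap X$ tend to $1-(h+1)/(|S\cap X|+1)\le-1$. Define $v$ on $Y$ in the same way. Then $C^\top u$ and $C^\top v$ are $O(\eta)$, and $A(S,S)^{-1}$ is bounded. Since $A-\tilde A$ annihilates vectors supported on $S$,
$$\mathbf 1_X^\top(A-\tilde A)\mathbf 1_Y=u^\top(A-\tilde A)v=\eta u_1v_1+o(\eta),$$
where $u_1$ and $v_1$ are the entries at the first point of each group. We have $|u_1v_1|\ge1-o(1)$. There are finitely many sets $S$, so one large $z$ works for all of them.

(c) Put $\xi=z^{-1/2}$. Let $X$ consist of $h-1$ copies of $(0,0)$ and the point $(\xi,1)$. Let $Y$ consist of $h-1$ copies of $(z,0)$ and the point $(z-\xi,\pm1)$. For large $z$ all degrees are at least $n/4$.

The two choices of sign change only the affinity between the two special points, by a factor $e^2>4$. This entry carries a $1-o(1)$ fraction of the cut. First-order perturbation of the double zero eigenvalue gives
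$$\lambda_2=(2+o(1))\,A(X,Y)\Big/\sum_{i\in X}d_i.$$
So no estimate is within a factor of two for both signs. With probability at least $4/5$ neither special column is sampled, and the two datasets then look identical.

(d) Let $A$ have two diagonal blocks $(I+\mathbf 1\mathbf 1^\top)/2$. Either leave the off-diagonal block zero, or set one unknown entry of it to $1/2$. Both choices give an SPSD matrix, and $\lambda_2=0$ only for the first. Distinguishing them is an unstructured search among $h^2$ entries.

(e) We adapt the nearest-neighbor type of reduction used by Alman et al. (2020). Take $n$ vectors $v$ and $m$ vectors $u$ in $\{0,1\}^s$, with $s=O(\log n)$. The hypothesis excludes time $O((nm)^{1-\gamma})$ for deciding whether some $\langle u,v\rangle=0$. This is due to Williams (2005) for sets of equal size, and follows for unequal sizes by splitting one set into pieces.

Pad $s$ to a perfect square and put $t=\lceil\ln(10nm)\rceil$. Use the $n+m$ points
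$$x_v=(-v,\,0,\,\mathbf 1-v)/\sqrt s,\qquad x_u=t\sqrt s\,(u,\,\mathbf 1-u,\,0).$$
The $x_v$ are unit vectors and have degree at least $e^{-2}n$, so the density condition holds once $m\ge15$. The affinity of $x_u$ and $x_v$ is $c_0e^{-t\langle u,v\rangle}$ for a known $c_0$. The cut between the two sets is at least $c_0$ if an orthogonal pair exists, and at most $c_0/10$ otherwise. A $\frac12$-sparsifier distinguishes the two cases. ∎

On the datasets in (b) and (c), Algorithms 1 and 2 reach relative error $\epsilon$ with $O(\epsilon^{-2}\log n)$ columns. Part (a) shows that the linear dependence on $m$ is necessary. We have not determined whether the factor $\epsilon^{-2}\log n$ can be reduced.
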